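\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{On Competition in Mechanisms between Highest-Bidder-First and FIFO Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parallel M/G/1 servers that choose their pricing and scheduling rules to compete for customers with private delay costs. Against any number of FIFO and highest-bidder-first (HBF) rivals, a FIFO server that earns revenue from a fixed price earns strictly more under HBF with a suitable minimum bid. This holds for every bounded positive density of delay costs on an interval $[a,b]$. We then allow arbitrary mechanisms. Take $n$ identical preemptive M/M/1 servers with utilization at most $(n-1)/(n+2)$, no balking, and a continuous positive density $f$ with nondecreasing hazard rate. A profile of FIFO and HBF rules withstands every deviation, whichever customer equilibrium follows it, if and only if $naf(a)\geq 1$ and all servers run HBF with one explicit minimum bid. Under monotonicity conditions on the distribution we obtain two more results. Without balking, HBF with a minimum bid is an optimal mechanism against a single HBF rival that has no minimum bid and can carry the whole market. With balking and demand at least the total capacity, HBF auctions with load quotas form an equilibrium among unequal preemptive M/M/1 servers.
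\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider several providers that sell the same computing service. A provider processes one job at a time, so jobs have to wait, and some customers mind waiting far more than others. One way to sell the service is to post a price and process jobs in order of arrival. Another is to ask for bids and process the job with the highest bid first. A provider could also sell a few priority tiers, or deliberately slow down a cheap tier to make an expensive one attractive. Customers compare the offers of all providers, so a change of rule at one provider changes the congestion and the bids at the others. We ask which rule a provider should adopt, and which rules remain when every provider makes this choice.

Formally, customers with private costs per unit delay arrive according to a Poisson process and choose among parallel servers without observing the queues. The resulting flows form a Wardrop equilibrium \cite{Wardrop}. Each server maximizes its revenue and may use any mechanism that assigns prices and priorities to its customers. Two such mechanisms are FIFO service at a fixed price and the highest-bidder-first (HBF) policy of Kleinrock \cite{Kleinrock}, whose equilibrium bids were found in \cite{Lui,Glazer}.

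An HBF server next to a free FIFO server was studied in \cite{BAM}. Bodas and Manjunath \cite{BM} gave the FIFO server an admission price and exhibited an equilibrium in which it serves a middle interval of delay costs. They closed by asking for its revenue maximizing price. Gao, Iyer and Topaloglu \cite{GIT} also analyze a fixed price firm that competes with a priority auction. In these papers each server's rule is part of the model. Competition with priorities has been studied for price taking firms \cite{LL} and for duopolies with two service classes \cite{GW,Sainathan}. Closest to our question is Sainathan \cite{Sainathan}, where two firms with two customer types and low utilization decide whether to prioritize before they set prices. For a monopolist, priority auctions are studied in \cite{Hassin,AM}, and optimal mechanisms can involve pooling and deliberate delay \cite{Afeche,AP}. Outside queueing, auctions are an equilibrium choice of mechanism in large markets \cite{McAfee}. With finitely many sellers, reserve price competition is treated in \cite{BS,Virag}, and standard auctions can fail to be optimal once other mechanisms are allowed \cite{Pai,HW}.

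Our model differs from that of \cite{BM} mainly in that the rule is chosen by the server, together with its prices. We prove the following.
\begin{itemize}
\item A fixed price FIFO rule with positive revenue is never a best response to FIFO and HBF rivals. Some HBF rule with a nonnegative minimum bid earns strictly more (Theorem~\ref{thm:fifo}). The number of rivals, their prices and the M/G/1 service laws are arbitrary. Any bounded positive density of delay costs on a bounded interval is allowed.
\item Suppose that the only rival is an HBF server without a minimum bid, as in \cite{BM}, that it can carry all the traffic, and that nobody balks. For a continuous positive density with nondecreasing hazard rate, HBF with a minimum bid is then optimal among all mechanisms (Theorem~\ref{thm:best}).
\item For such a density $f$ on $[a,b]$, consider $n$ identical preemptive M/M/1 servers with no balking and utilization at most $(n-1)/(n+2)$. The game in mechanisms has an equilibrium in FIFO and HBF rules exactly when $naf(a)\geq1$. There is then only one, and every server runs HBF with the same explicit minimum bid (Theorem~\ref{thm:nash}). A deviation counts as profitable if some ensuing customer equilibrium makes it so.
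\item Suppose that customers may balk, demand is at least the total capacity, and the distribution function is log-concave with a continuous positive density. Then preemptive M/M/1 servers with arbitrary rates have an equilibrium in HBF auctions whose minimum bids adjust to meet load quotas (Theorem~\ref{thm:quota}).
\end{itemize}

The starting point is a feature of the equilibrium in \cite{BM}: the price and delay of the FIFO server lie exactly on the bid--delay curve of the HBF server. In fact everything sold in the market lies on one convex curve. If that curve stayed fixed, Jensen's inequality would favor spreading out the delays. The difficulty is that a change of rule moves the curve and the loads of all rivals. Lemma~\ref{lem:compare} shows that they cannot move in a way that cancels the gain.

Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:fifo} rules out the fixed price, Section~\ref{sec:main} treats arbitrary mechanisms, and Section~\ref{sec:disc} lists what remains open.

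\section{Notation and Preliminaries}
\label{sec:prelims}

There are $n\geq2$ servers, and customers arrive at rate $\lambda$. The type $\beta$ of a customer is its cost per unit delay. Types are i.i.d.\ with distribution $F$ on $[a,b]$, where $0\leq a<b<\infty$. We assume throughout that $F$ is continuous, that it is strictly increasing on $[a,b]$, and that $F(\beta)/\beta$ is bounded. Any bounded positive density will do. For $q\in[0,\lambda]$ put
\[
Q(q)=F^{-1}(q/\lambda),\qquad v(q)=Q(\lambda-q).
\]
Then $Q$ is continuous and strictly increasing, and $Q(q)\geq\kappa q$ for some $\kappa>0$. By delay we mean expected sojourn time. A customer who pays $\pi$ for delay $t$ incurs the cost $\pi+\beta t$. Balking costs $V\in(0,\infty]$. The case $V=\infty$ means that nobody balks, and then we assume that the total service rate exceeds $\lambda$.

Service times at server $i$ are i.i.d., independent of the types, with mean $1/\mu_i$ and second moment $2\sigma_i<\infty$. A server is either \emph{non-preemptive}, with a general service law as in \cite{BM}, or \emph{preemptive}, with exponential service. Its arrival rate $\lambda_i<\mu_i$ is called its load. The FIFO delay at load $\ell$ is
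\[
\tau_i(\ell)=\frac1{\mu_i}+\frac{\sigma_i\ell}{1-\ell/\mu_i}.
\]
Under strict priority, the \emph{rank} $y\in[0,\ell]$ of a customer is the arrival rate of those with higher priority. Its delay is \cite{Kleinrock}
\begin{equation}
\label{eq:D}
D_i(y;\ell)=\begin{cases}
\dfrac1{\mu_i}+\dfrac{\sigma_i\ell}{(1-y/\mu_i)^2} & \text{(non-preemptive)},\\[2ex]
\dfrac{\mu_i}{(\mu_i-y)^2} & \text{(preemptive)}.
\end{cases}
\end{equation}
In both cases the average over $y\in[0,\ell]$ is $\tau_i(\ell)$.

A \emph{mechanism} consists of a set of service classes, a price for each class, and a scheduling policy. The policy does not see service requirements in advance, and it may hold back finished jobs. In a \emph{Wardrop equilibrium} each queue is stable with finite mean delay, and almost every customer picks a cheapest option given the prevailing delays. Let $\nu_i$ be the measure of mass $\lambda_i$ that records the delays at server $i$, and write
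\[
N_i(t)=\nu_i((t,\infty)),\quad x_i=\lambda_i-N_i,\quad N=\textstyle\sum_iN_i .
\]
We call $N_i$ the \emph{delay profile} of server $i$.

We use two classical conservation laws \cite{CM,GM}. A work conserving policy has mean delay $\tau_i(\lambda_i)$. Under any policy, a set of classes with arrival rate $y$ has total delay at least $\int_0^yD_i(u;\lambda_i)\,du$. Let $H_i(t;\ell)$ be the length of $\{y\in[0,\ell]:D_i(y;\ell)\leq t\}$. Applying the second law to the classes with delay at most $s$ gives, for every $s\geq0$,
\begin{align}
\int_0^sx_i(t)\,dt&\leq\int_0^{x_i(s)}\big(s-D_i(y;\lambda_i)\big)\,dy\nonumber\\
&\leq\int_0^sH_i(t;\lambda_i)\,dt. \label{eq:feas}
\end{align}

The \emph{standard rules} are FIFO with a price $m_i\geq0$ and HBF with a minimum bid $m_i\geq0$. We call $m_i$ the base price. The largest delay and the delay profile at load $\ell$ are
\[
T_i(\ell)=\tau_i(\ell),\qquad N_i(t;\ell)=\ell\,\mathbf 1\{t<\tau_i(\ell)\}
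\]
under FIFO, and
\[
T_i(\ell)=D_i(\ell;\ell),\qquad N_i(t;\ell)=\ell-H_i(t;\ell)
\]
under HBF. In both cases $T_i$ is continuous and strictly increasing.

A profile of mechanisms, with a Wardrop equilibrium, is a \emph{Nash equilibrium} if no server can switch to another mechanism and earn more in some ensuing Wardrop equilibrium.

In \cite[Theorem~2]{BM}, the threshold customer bids the FIFO price at the HBF server and receives the FIFO delay. The usual envelope argument \cite{Myerson} extends this to all mechanisms.

\begin{lemma}
\label{lem:curve}
In a Wardrop equilibrium there is a constant $K$ such that almost every customer served with delay $t$ pays
\begin{equation}
\label{eq:p}
p(t)=K-\int_0^tQ(N(s))\,ds,
\end{equation}
and the following hold.
\begin{enumerate}
\item $K\leq V$, with equality if $N(0)<\lambda$.
\item Each server with a standard rule has profile $N_i(\cdot\,;\lambda_i)$, and $p(T_i(\lambda_i))\leq m_i$ with equality if $\lambda_i>0$.
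\end{enumerate}
Conversely, achievable profiles with $N(0)\leq\lambda$ and a constant $K$ that satisfy these conditions give a Wardrop equilibrium, provided that the remaining servers offer only the classes in their profiles and price them by $p$.
\end{lemma}
\begin{IEEEproof}
Treat balking as an option with price $V$ and delay $0$. Let $C(\beta)$ be the infimum of the costs available to type $\beta$, and set $p(t)=\sup_{a<\beta<b}\{C(\beta)-\beta t\}$. This function is convex with slopes in $[-b,-a]$, and every available option $(\pi,t)$ has $\pi\geq p(t)$. If type $\beta$ chooses $(\pi,t)$, then $\pi=C(\beta)-\beta t$. Hence $\pi=p(t)$, and $-\beta$ is a subgradient of $p$ at $t$. Wherever $p'(t)$ exists, types below $-p'(t)$ therefore have delay above $t$, and types above $-p'(t)$ have delay below $t$. Thus $-p'(t)=Q(N(t))$, which gives \eqref{eq:p} and 1).

Condition 2) is immediate for FIFO. Under HBF the bids have no atom, since a customer in an atom could cut its delay by a fixed amount at arbitrarily small cost. So the ranks are uniform on $[0,\lambda_i]$. The bid $m_i$ buys delay $T_i(\lambda_i)$, which gives the inequality. If $\lambda_i>0$, customers with ranks close to $\lambda_i$ pay at least $m_i$, which gives equality.

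For the converse, let the highest types balk and assign the rest to delays in reverse order of type. By \eqref{eq:p}, each customer then minimizes $p(t)+\beta t$ over $t\geq0$. Since $p$ is strictly decreasing where $N>0$, the bids $p(t)$ produce the intended ranks at the HBF servers. By 1) and 2), no available option lies below the graph of $p$.
\end{IEEEproof}

The revenue of server $i$ is $R_i=\int p\,d\nu_i$. By Fubini's theorem, for every $T\geq0$,
\begin{equation}
\label{eq:rev}
R_i=\lambda_ip(T)+\int_0^T\!x_iQ(N)\,dt-\int_T^\infty\!N_iQ(N)\,dt.
\end{equation}

\section{Ruling Out the Fixed Price}
\label{sec:fifo}

We first record how a delay profile responds to extra load. At a non-preemptive HBF server, extra load delays every customer, including the highest bidders. The factor $1/2$ below limits this effect, and it is just what the subsequent comparison needs.

\begin{lemma}
\label{lem:profile}
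Fix a standard rule at server $j$ and loads $\ell<\ell'$. Put $\delta=\ell'-\ell$ and $e(t)=N_j(t;\ell')-N_j(t;\ell)$. Then:
\begin{enumerate}
\item $e\geq0$, $e(0)=\delta$, and $e=0$ on $[T_j(\ell'),\infty)$.
\item $e\geq\delta$ on $[0,T_j(\ell))$.
\item $\sum_k\big(e(l_k)-e(r_k)\big)\leq\delta/2$ for any nonoverlapping intervals $[l_k,r_k]\subset[0,T_j(\ell))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $t\geq T_j(\ell)$ we have $e(t)=N_j(t;\ell')$, so only the interval $[0,T_j(\ell))$ needs attention. There $e=\delta$ under FIFO, under preemptive HBF, and whenever $t\leq1/\mu_j$. This leaves non-preemptive HBF with $\ell>0$ and $t>1/\mu_j$.

Drop the index $j$ and put $u=\mu\sqrt{\sigma/(t-1/\mu)}$, which decreases in $t$. The condition $t<T(\ell)$ becomes $u>u_0:=\mu/\sqrt\ell-\sqrt\ell$, and \eqref{eq:D} gives
\[
e=\delta+(\mu-u\sqrt\ell)^+-(\mu-u\sqrt{\ell'})^+\geq\delta .
\]
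As a function of $u$, this rises with slope $\sqrt{\ell'}-\sqrt\ell$ up to $u_1=\mu/\sqrt{\ell'}$ and is nonincreasing afterwards. Since $u_1-u_0\leq\sqrt\ell$, the total rise is at most $\sqrt\ell(\sqrt{\ell'}-\sqrt\ell)\leq\delta/2$.
\end{IEEEproof}

\begin{lemma}
\label{lem:compare}
Consider two Wardrop equilibria, the second marked by tildes. Each of the servers $2,\dots,n$ keeps the same standard rule and base price in both, while the mechanism of server $1$ may change. Suppose that, for some $\tau>0$, the function $e_1=\tilde N_1-N_1$ is nonpositive on $[0,\tau)$ and nonincreasing on $[\tau,\infty)$. Then $\tilde p(\tau)\geq p(\tau)$, unless $\lambda_1=\tilde\lambda_1=\lambda$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta=\tilde p-p$ and $E=\tilde N-N$. By \eqref{eq:p}, $\Delta'$ has the sign of $-E$ almost everywhere. Since $e_1$ tends to $0$, it is nonnegative on $[\tau,\infty)$.

Call a server $j\geq2$ a \emph{gainer} if $\tilde\lambda_j>\lambda_j$ and a \emph{loser} if $\tilde\lambda_j<\lambda_j$. Put $\delta_j=|\tilde\lambda_j-\lambda_j|$ and $e_j=|\tilde N_j-N_j|$. Then
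\[
E=e_1+G-L,
\]
where $G$ and $L$ are the sums of the $e_j$ over the gainers and the losers. Write $T_j=T_j(\lambda_j)$ and $\tilde T_j=T_j(\tilde\lambda_j)$. Let $A_j=[T_j,\tilde T_j)$ for a gainer and $A_j=[\tilde T_j,T_j)$ for a loser. For a gainer and $t\in A_j$, Lemma~\ref{lem:curve} gives
\[
\tilde p(t)>\tilde p(\tilde T_j)=m_j\geq p(T_j)\geq p(t).
\]
So $\Delta>0$ on $A_j$ for gainers. By symmetry, $\Delta<0$ on $A_j$ for losers.

Suppose that $\Delta(\tau)<0$. Let $I$ be the largest interval in $[0,\infty)$ that contains $\tau$ and on which $\Delta<0$. Call a gainer or loser \emph{late} if $A_j\subset(\tau,\infty)$. We claim that
\begin{equation}
\label{eq:claim}
G(t)\leq L(t)\quad\text{for } t\in I\cap[0,\tau],
\end{equation}
with strict inequality if there is a late gainer.

Fix such a $t$. If a gainer $j$ is not late, then $A_j$ lies to the left of $I$, so $e_j=0$ on $[t,\infty)$. We may therefore assume that there is a late gainer. Let $\gamma_+$ and $\gamma_-$ be the sums of the $\delta_j$ over the late gainers and the late losers.

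For a late gainer $j$, let $r_j$ be the first point of $[\tilde T_j,\infty)$ at which $E\geq0$. It exists because $E$ is right continuous and eventually equals $e_1$. The function $\Delta$ is nondecreasing on $[\tilde T_j,r_j]$, so it is nonnegative there. Next, $\Delta$ has a last zero in $(\tau,T_j)$. Between this zero and $T_j$ it is positive, and there is a point $l_j$ in that open interval with $E(l_j)<0$. Thus $\Delta\geq0$ on $[l_j,r_j]$.

The union of the intervals $[l_j,r_j]$ is a finite disjoint union of intervals $[l,r]\subset(\tau,\infty)$. On each of them $\Delta\geq0$ and $E(l)<0\leq E(r)$. Since $e_1(l)\geq e_1(r)$,
\[
G(l)-G(r)<L(l)-L(r).
\]
Such an interval misses $A_k$ for every loser $k$. Either it lies to the right of $A_k$, where $e_k=0$, or it lies to the left of $A_k$ and $k$ is late. By part 3) of Lemma~\ref{lem:profile}, the net drops of $G$ across these intervals add up to less than $\gamma_-/2$.

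Now consider the gaps, from $t$ to the first interval and between consecutive intervals. For each late gainer $j$, a gap lies either in $[0,l_j]$ or in $[r_j,\infty)$, where $e_j=0$. By part 3) again, the net drops of $G$ across the gaps add up to at most $\gamma_+/2$. At the right end of the last interval $G=0$. Together with part 2), this gives
\[
\gamma_+\leq G(t)<\tfrac12(\gamma_++\gamma_-).
\]
Hence $\gamma_+<\gamma_-$ and $G(t)<\gamma_-\leq L(t)$. The claim is proved.

By \eqref{eq:claim}, $E\leq0$ on $I\cap[0,\tau)$, so $\Delta\leq\Delta(\tau)<0$ there. By continuity $I$ contains $[0,\tau]$. In particular $\tilde K<K\leq V$, so $\tilde N(0)=\lambda$ and $E(0)\geq0$. This forces $e_1(0)=0$ and $G(0)=L(0)$. There is then no late gainer, and no other gainer since $[0,\tau]\subset I$. Hence $L(0)=0$, and there is no loser either.

It follows that $E=e_1$. So $\Delta$ is largest at $\tau$ and is negative everywhere. A server $j\geq2$ with positive load would have $\Delta(T_j)=0$. All these servers are therefore idle, and $\lambda_1=\tilde\lambda_1=\lambda$.
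\end{IEEEproof}

\begin{remark}
\label{rem:unique}
When all servers use standard rules, their revenues do not depend on the choice of Wardrop equilibrium. To see this, let a fictitious server with no customers play the role of server $1$. Lemma~\ref{lem:compare}, applied in both directions and for every $\tau$, gives $\Delta=0$. There are then no gainers or losers.
\end{remark}

The next lemma supplies the minimum bid that we need.

\begin{lemma}
\label{lem:exist}
Let servers $2,\dots,n$ use standard rules, and let $0<\ell\leq\mu_1$. If $V=\infty$, assume that $\ell+\sum_{j\geq2}\mu_j>\lambda$. Then there is a Wardrop equilibrium in which server $1$ runs HBF with some minimum bid $M\geq0$, its load is at most $\ell$, and $M=0$ unless its load equals $\ell$.
\end{lemma}
\begin{IEEEproof}
Set $m_1=0$. Let $\lambda_0$ be the balking rate, and omit this coordinate if $V=\infty$. For small $\epsilon>0$, consider the polytope of nonnegative vectors with $\sum_i\lambda_i=\lambda$ and with the caps $\lambda_1\leq\ell$ and $\lambda_i\leq\mu_i-\epsilon$ for $i\geq1$. On it define the continuous functions $g_0=V$ and
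\[
g_i=m_i+\int_0^{T_i(\lambda_i)}Q\Big(\sum_{j\geq1}N_j(t;\lambda_j)\Big)dt .
\]
A variational inequality with a continuous map on a nonempty compact convex set has a solution \cite{HS}. So there is a point of the polytope that minimizes the linear form whose coefficients are the $g_i$ at that point. By linear programming duality there is a $K$ such that $g_i\leq K$ if $\lambda_i>0$, and $g_i\geq K$ if $\lambda_i$ is below its caps.

The constant $K$ is bounded above as $\epsilon\to0$. Indeed, either $K\leq V<\infty$, or some load is below its caps by a margin independent of $\epsilon$, and then $K\leq m_i+bT_i(\lambda_i)$ for that server. On the other hand, $g_i\geq\kappa\lambda_i\tau_i(\lambda_i)$, which tends to infinity as $\lambda_i\to\mu_i$. For small $\epsilon$, no cap $\mu_i-\epsilon$ is therefore attained. Lemma~\ref{lem:curve} now applies with $M=(K-g_1)^+$.
\end{IEEEproof}

We can now prove the first main result.

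\begin{theorem}
\label{thm:fifo}
Let servers $2,\dots,n$ use any standard rules. Suppose that server $1$ uses FIFO with price $c>0$ and has equilibrium load $\lambda_1>0$.
\begin{enumerate}
\item Let server $1$ switch to any work conserving mechanism. In every ensuing Wardrop equilibrium with $0<\tilde\lambda_1\leq\lambda_1$ and $\tilde\lambda_1<\lambda$, its customers pay at least $c$ on average.
\item There is an $M\geq0$ such that HBF with minimum bid $M$ gives server $1$ a load of at most $\lambda_1$ and a revenue strictly greater than $c\lambda_1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\tau=\tau_1(\lambda_1)$, so that $p(\tau)=c$. After a switch, $e_1$ equals $\tilde N_1-\lambda_1$ on $[0,\tau)$ and $\tilde N_1$ on $[\tau,\infty)$. If $\tilde\lambda_1\leq\lambda_1$ and $\tilde\lambda_1<\lambda$, Lemma~\ref{lem:compare} gives
\begin{equation}
\label{eq:key}
\tilde p(\tau)\geq c .
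\end{equation}
In part 1) the mean delay is $\tau_1(\tilde\lambda_1)\leq\tau$. Since $\tilde p$ is convex and nonincreasing, Jensen's inequality proves this part.

For part 2), take the equilibrium of Lemma~\ref{lem:exist} with $\ell=\lambda_1$. Inequality \eqref{eq:key} can fail only if $\tilde\lambda_1=\lambda_1=\lambda$. In that event, raise $M$ and $\tilde K$ by $c-\tilde p(\tau)$. Since $\tilde N-N=e_1$, the difference $\tilde p-p$ is largest at $\tau$, so now $\tilde p\leq p$. The conditions of Lemma~\ref{lem:curve} for balking and for the idle rivals therefore still hold. We may thus assume \eqref{eq:key} in all cases.

If $\tilde\lambda_1=\lambda_1$, then $\tilde N$ is strictly decreasing on the range of $D_1(\cdot\,;\lambda_1)$, and $\tilde p$ is strictly convex there. Hence
\[
\tilde R_1=\int_0^{\lambda_1}\tilde p(D_1(y;\lambda_1))\,dy>\lambda_1\tilde p(\tau)\geq c\lambda_1 .
\]
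If $\tilde\lambda_1<\lambda_1$, then $M=0$. The convex nonincreasing function $\tilde p^+$ then vanishes at $D_1(y;\lambda_1)$ for all $y\in[\tilde\lambda_1,\lambda_1]$. Since $D_1(y;\ell)$ is nondecreasing in $\ell$,
\begin{align*}
\tilde R_1&=\int_0^{\tilde\lambda_1}\tilde p^+(D_1(y;\tilde\lambda_1))\,dy\\
&\geq\int_0^{\lambda_1}\tilde p^+(D_1(y;\lambda_1))\,dy>\lambda_1\tilde p^+(\tau)\geq c\lambda_1 .
\end{align*}
Jensen's inequality is strict here because $\tilde p^+$ is positive at $\tau$ and vanishes on a subinterval of the range, so it is not affine. By Remark~\ref{rem:unique}, every Wardrop equilibrium for this $M$ gives the same revenue.
\end{IEEEproof}

\begin{remark}
No Nash equilibrium in standard rules contains a FIFO server with positive revenue. In particular, the FIFO firm of \cite{BM} would abandon its rule at any price that earns it revenue.
\end{remark}

\section{Characterizing the Equilibrium in Mechanisms}
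\label{sec:main}

An auction beats a fixed price, but some third mechanism might beat both. From here on, $F$ has a density $f$ that is continuous and positive on $[a,b]$, so $Q$ and $v$ are continuously differentiable. We say that $F$ is IHR if $f/(1-F)$ is nondecreasing. This is equivalent to $-qv'(q)$ being nondecreasing.

Inequality \eqref{eq:feas} is a majorization constraint, of a kind familiar in mechanism design \cite{KMS}. We use it through the following lemma.

\begin{lemma}
\label{lem:major}
Let $w\in C^1[0,\lambda]$, with $w'\geq0$ and $qw'(q)$ nondecreasing. Then $\phi(x,q)=w(q)+xw'(q)$ is nondecreasing in each argument on $0\leq x\leq q\leq\lambda$.

Further, let $x,x^*,z$ be nonnegative measurable functions on $[0,T]$ with $x+z\leq\lambda$ and $x^*+z\leq\lambda$. Put $B(s)=\int_0^s(x-x^*)\,dt$ and $\phi^*=\phi(x^*,x^*+z)$. Suppose that $x^*,z$ are nondecreasing and $B\leq0$, or that $x^*,z$ are nonincreasing and $B\geq0$. Then
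\[
\int_0^T\!\big[xw(x+z)-x^*w(x^*+z)\big]dt\geq\phi^*(T)B(T).
\]
\end{lemma}
\begin{IEEEproof}
Monotonicity in $x$ is clear. For $x\leq q<q'$ and $q>0$,
\[
w(q')-w(q)\geq qw'(q)\ln(q'/q)\geq xw'(q)(1-q/q'),
\]
and $xw'(q')\geq xw'(q)q/q'$. Adding these gives monotonicity in $q$. In particular $x\mapsto xw(x+z)$ is convex. The integral is therefore at least
\[
\int_0^T\phi^*\,dB=\phi^*(T)B(T)-\int_0^TB\,d\phi^*,
\]
and the last integral is nonpositive in both cases.
\end{IEEEproof}

If $F$ is IHR we may take $w=-v$. Then
\[
\psi(x,q):=v(q)+xv'(q)
\]
is nonincreasing in each argument. For nondecreasing $x^*,z$ and $B\leq0$, the lemma reads
\begin{multline}
\label{eq:major}
\int_0^Txv(x+z)\,dt\leq\int_0^Tx^*v(x^*+z)\,dt\\
+\psi\big(x^*(T),x^*(T)+z(T)\big)B(T).
\end{multline}

We first apply this to the market of \cite{BM}, optimizing over all mechanisms rather than over the admission price. In the next theorem each server may be preemptive or not, and $T_1,T_2$ refer to HBF.

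\begin{theorem}
\label{thm:best}
Let $n=2$, $V=\infty$ and $\lambda<\mu_2$, and let $F$ be IHR. Suppose that server $2$ runs HBF with minimum bid $0$. Then HBF with a nonnegative minimum bid maximizes the revenue of server $1$ over all mechanisms and ensuing Wardrop equilibria. The optimal revenue is the maximum of
\[
\Pi(\ell)=\int_0^{T_2(\lambda-\ell)}\!\!H_1(t;\ell)\,v\big(H_1(t;\ell)+H_2(t;\lambda-\ell)\big)dt
\]
over $\ell=0$ and the loads $\ell\leq\lambda$ with $T_1(\ell)\leq T_2(\lambda-\ell)$. A maximizer $\ell>0$ is implemented by the minimum bid
\[
M=\int_{T_1(\ell)}^{T_2(\lambda-\ell)}v\big(\ell+H_2(t;\lambda-\ell)\big)dt .
\]
\end{theorem}
\begin{IEEEproof}
Without balking, $Q(N)=v(x_1+x_2)$. Lemma~\ref{lem:curve} and \eqref{eq:rev} show that the stated minimum bid earns $\Pi(\ell)$. The maximum exists by compactness and continuity.

Take any mechanism and equilibrium. Put $T=T_2(\lambda-\lambda_1)$ and $z=H_2(\cdot\,;\lambda-\lambda_1)$. Since $p(T)\leq0$, \eqref{eq:rev} gives
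\[
R_1\leq\int_0^Tx_1v(x_1+z)\,dt .
\]
By \eqref{eq:feas} and continuity, there is a smallest $\ell\in[0,\lambda_1]$ with $\int_0^TH_1(t;\ell)\,dt=\int_0^Tx_1\,dt$. If $\ell=0$, then $R_1\leq0$. Assume that $\ell>0$, so that $T>T_1(0)$. Part 2) of Lemma~\ref{lem:profile} says that
\begin{equation}
\label{eq:Hmono}
H_i(t;\ell')\geq H_i(t;\ell'')\quad\text{if }\ell'\leq\ell'',\ t<T_i(\ell').
\end{equation}
We must have $T_1(\ell)\leq T$. Otherwise some $\ell'<\ell$ has $T_1(\ell')=T$, and \eqref{eq:Hmono} and continuity yield a solution smaller than $\ell$.

Let $x=x_1$ and $x^*=H_1(\cdot\,;\ell)$. By \eqref{eq:feas} and \eqref{eq:Hmono}, $B\leq0$ on $[0,T_1(\ell)]$. On $[T_1(\ell),T]$ the function $x^*$ is constant, so $B$ is convex, and $B(T)=0$. Thus $B\leq0$ throughout, and \eqref{eq:major} gives $R_1\leq\int_0^Tx^*v(x^*+z)\,dt$. By \eqref{eq:Hmono}, replacing $z$ with $H_2(\cdot\,;\lambda-\ell)$ cannot decrease this integral. Neither can extending it to $T_2(\lambda-\ell)\geq T$. Hence $R_1\leq\Pi(\ell)$.
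\end{IEEEproof}

We now let every server choose its mechanism. Until the example below, $V=\infty$ and the servers are preemptive with a common rate $\mu$. Write
\[
d(y)=\frac{\mu}{(\mu-y)^2},\quad \xi=\frac\lambda n,\quad \rho=\frac\xi\mu,\quad k=n-1 .
\]
The next lemma discards all standard profiles except the symmetric auctions. When loads are unequal, a larger server can profit by placing a small FIFO class at the minimum bid of a smaller one.

\begin{lemma}
\label{lem:sym}
In a Nash equilibrium in standard rules, all servers run HBF with the same minimum bid.
\end{lemma}
\begin{IEEEproof}
Any server can switch to HBF with minimum bid $0$, and a Wardrop equilibrium then exists by Lemma~\ref{lem:exist} with $\ell=\mu$. Its load is positive, since otherwise a busy rival $j$ would give $0\geq p(1/\mu)>p(T_j(\lambda_j))\geq0$. So its revenue is positive. In a Nash equilibrium all revenues are therefore positive, and all servers run HBF by Theorem~\ref{thm:fifo}. As $m_i=p(d(\lambda_i))$, it suffices to show that the loads are equal.

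Suppose not. Let $Y>0$ be the smallest load, carried by $r$ servers, and let server $1$ carry the next smallest load $X>Y$. Put $t_0=d(Y)$ and $t_1=d(X)$. We construct a deviation that gives server $1$ the load $X+\epsilon$, gives each of the $r$ servers the load $Y_\epsilon=Y-\epsilon/r$, and leaves the other loads unchanged. Let $t_\epsilon=d(Y_\epsilon)$.

Server $1$ uses strict priority, except that it merges each of two intervals of ranks into a FIFO class. The delay of such a class is the average of $d$ over the interval. The first interval is $[X-\epsilon',X+\epsilon]$, with $\epsilon'=O(\epsilon)$ chosen to make this average $t_1$. The second has length $\omega$ and is placed around $Y_\epsilon$ so that the average is $t_\epsilon$.

We have $\tilde N=N$ on $[t_1,\infty)$. Choose $\tilde K$ so that $\tilde p=p$ there, and let server $1$ price by $\tilde p$. By Lemma~\ref{lem:curve}, this is a Wardrop equilibrium provided that
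\begin{equation}
\label{eq:anchor}
\tilde p(t_\epsilon)=p(t_0).
\end{equation}

On $[0,t_1)$ we have $\tilde N-N=\epsilon\mathbf 1_{[t_0,t_1)}+\zeta$, up to a term of size $O(\epsilon)$ on a set of length $O(\epsilon)$. Here $\zeta$ is the effect of the second merger. It is bounded by $\omega$ and supported on an interval $W$ of length $O(\omega)$. It is nonnegative to the left of $t_\epsilon$ and nonpositive to the right. The two parts have the same area $\alpha$, which is of exact order $\omega^2$. Put
\[
S(t)=\int_{\max\{t,t_0\}}^{t_1}Q'(N(s))\,ds,\qquad \chi=Q'(N(t_0))>0 .
\]
Since $Q'$ and $N$ are continuous, as $\epsilon,\omega\to0$ we have, uniformly in $t\leq t_1$,
\begin{equation}
\label{eq:expand}
\tilde p(t)-p(t)=\epsilon S(t)+\chi\int_t^{t_1}\!\zeta\,ds+o(\epsilon+\alpha).
\end{equation}
In particular,
\[
\tilde p(t_\epsilon)-p(t_0)=p(t_\epsilon)-p(t_0)+\epsilon S(t_0)-\chi\alpha+o(\epsilon+\alpha),
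\]
where $0\leq p(t_\epsilon)-p(t_0)=O(\epsilon)$ and $S(t_0)>0$. For small $\epsilon$, this is positive at $\omega=0$ and negative when $\alpha$ is a large constant times $\epsilon$. By continuity, \eqref{eq:anchor} holds for some $\omega=O(\sqrt\epsilon)$.

The gain from the deviation is
\[
\int p\,d(\tilde\nu_1-\nu_1)+\int(\tilde p-p)\,d\tilde\nu_1 .
\]
In the first integral, the extra load contributes $\epsilon p(t_1)\geq0$, and moving the mass $\epsilon'$ to $t_1$ costs $O(\epsilon^2)$. The second merger preserves the mean delay and $p'$ is Lipschitz, so it costs $O(\omega^3)=o(\epsilon)$. For the second integral, the term with $\zeta$ in \eqref{eq:expand} vanishes outside $W$ and is $O(\epsilon)$ on $W$, while $\tilde\nu_1(W)=O(\omega)$. Also $\tilde\nu_1([0,t_0])\to Y$. The gain is thus at least $\epsilon YS(t_0)+o(\epsilon)$, which is positive for small $\epsilon$. This is a contradiction.
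\end{IEEEproof}

Our second main result determines exactly when one of the remaining candidates is an equilibrium.

\begin{theorem}
\label{thm:nash}
Consider $n\geq2$ identical preemptive M/M/1 servers without balking. Let $F$ be IHR and let $\rho\leq(n-1)/(n+2)$. A profile of standard rules is a Nash equilibrium against all mechanisms if and only if
\[
n\,a\,f(a)\geq1
\]
and every server runs HBF with the minimum bid
\[
M^*=\frac{a\,\xi\,d'(\xi)}{n-1}=\frac{2a\rho}{(n-1)\,\mu\,(1-\rho)^3}.
\]
\end{theorem}
\begin{IEEEproof}
Since $v(\lambda)=a$ and $v'(\lambda)=-1/(\lambda f(a))$, the condition $naf(a)\geq1$ is equivalent to $\psi(\xi,\lambda)\geq0$.

Let servers $2,\dots,n$ run HBF with minimum bid $M$, and let server $1$ use any mechanism. In a Wardrop equilibrium write $X=\lambda_1$ and $x=x_1$. Since $p$ is strictly decreasing where $N>0$, Lemma~\ref{lem:curve} shows that the rivals have equal loads $Y=(\lambda-X)/k$. Put $T=d(Y)$. Let $h$ be the inverse of $d$, extended by $0$ to $[0,1/\mu]$. By \eqref{eq:rev},
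\begin{multline}
\label{eq:dev}
R_1\leq MX+\int_0^Tx\,v(x+kh)\,dt\\
-\int_T^\infty(X-x)\,v(x+kY)\,dt .
\end{multline}
By the converse in Lemma~\ref{lem:curve}, server $1$ can attain equality with any achievable profile. Put $g(y)=y\,v(ny)\,d'(y)$. In the symmetric profile each server earns
\[
R^*=M\xi+\int_0^\xi g(y)\,dy .
\]
For $X\leq\xi$, strict priority has $x=\min\{h,X\}$ and earns
\[
U(X)=MX+\int_0^X\!g\,dy+\int_X^Y\!Xv(X+ky)\,d'(y)\,dy .
\]
We have $U(\xi)=R^*$ and
\begin{equation}
\label{eq:U}
U'(X)=M-\frac{aXd'(Y)}k+\int_X^Y\!\psi(X,X+ky)\,d'(y)\,dy .
\end{equation}

\emph{Necessity.} By Lemma~\ref{lem:sym}, all servers run HBF with a common $M$. For $X>\xi$, strict priority earns $MX+\int_0^Yg\,dy-O((X-\xi)^2)$. With \eqref{eq:U}, this shows that the revenue of strict priority has derivative $M-M^*$ at $X=\xi$. Hence $M=M^*$.

Next let server $1$ keep the load $\xi$ but hold back the jobs with ranks in $[\xi-\epsilon,\xi]$, so that their delay is $d(\xi)$. Its revenue changes by
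\[
-\int_{\xi-\epsilon}^\xi\int_{\xi-\epsilon}^y\psi(u,u+ky)\,du\;d'(y)\,dy .
\]
If $\psi(\xi,\lambda)<0$, this is positive for small $\epsilon$. Hence $naf(a)\geq1$.

\emph{Sufficiency.} Let $M=M^*$ and $\psi(\xi,\lambda)\geq0$. By monotonicity, $\psi(u,q)\geq0$ whenever $u\leq\xi$. We show that $R_1\leq R^*$.

\emph{Case 1: $X\leq\xi$.} Drop the last term of \eqref{eq:dev}. By \eqref{eq:feas}, we may apply \eqref{eq:major} with $x^*=\min\{h,X\}$ and $z=kh$. This gives $R_1\leq U(X)$. The logarithmic derivative of $Xd'(Y)$ with respect to $X$ is
\[
\frac1X-\frac3{k\mu-\lambda+X}.
\]
It is nonnegative on $(0,\xi]$, because the bound on $\rho$ says that $k\mu-\lambda\geq2\xi$. Thus $aXd'(Y)/k\leq M^*$, and \eqref{eq:U} gives $U'\geq0$ on $[0,\xi]$. Therefore $R_1\leq U(\xi)=R^*$.

\emph{Case 2: $X>\xi$.} Now $Y<\xi$ and $X-\xi=k(\xi-Y)$. Put
\[
\theta=\min\{a,\psi(Y,nY)\}\geq0 .
\]
Apply \eqref{eq:major} on $[0,T]$ with $x^*=h$ and $z=kh$. Since $B(T)\leq0$ and $v\geq a$, inequality \eqref{eq:dev} gives
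\[
R_1\leq MX+\int_0^Y\!g\,dy+\theta\Big(B(T)-\int_T^\infty\!(X-x)\,dt\Big).
\]
Letting $s\to\infty$ in \eqref{eq:feas} shows that the expression in large parentheses is at most $-P$, where
\[
P=\int_Y^X(X-y)\,d'(y)\,dy .
\]
Also $M^*(X-\xi)=g(\xi)(\xi-Y)$. Hence
\begin{equation}
\label{eq:case2}
R_1-R^*\leq\int_Y^\xi\big(g(\xi)-g(y)\big)dy-\theta P .
\end{equation}
For $y\leq\xi$, the bound on $\rho$ gives
\[
\big(yd'(y)\big)'=\Big(1+\frac{3y}{\mu-y}\Big)d'(y)\leq n\,d'(y).
\]
For $y\in[Y,\xi]$ this has two consequences. The first is
\[
g'(y)\leq n\,\psi(y,ny)\,d'(y)\leq n\,\psi(Y,nY)\,d'(y).
\]
The second, using $v(ny)\geq a=v(n\xi)$, is
\[
g(\xi)-g(y)\leq a\big(\xi d'(\xi)-yd'(y)\big)\leq na\big(d(\xi)-d(y)\big).
\]
Together they give $g(\xi)-g(y)\leq n\theta\,(d(\xi)-d(y))$. The integral in \eqref{eq:case2} is therefore at most $n\theta J$, where
\[
J=\int_Y^\xi(y-Y)\,d'(y)\,dy\leq\tfrac12d'(\xi)(\xi-Y)^2 .
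\]
On $[Y,\xi]$ we have $X-y\geq k(y-Y)$, so this range contributes at least $kJ$ to $P$. The range $[\xi,X]$ contributes at least $\frac12d'(\xi)(X-\xi)^2\geq J$. Thus $P\geq nJ$, and $R_1\leq R^*$.
\end{IEEEproof}

\begin{remark}
This equilibrium minimizes the total delay cost among all mechanisms and all routings that do not observe the queues, in line with \cite{Hassin,LL}. The total cost is the integral over $\beta\geq0$ of the total delay of the types above $\beta$. If these types have arrival rate $q$, the second conservation law and convexity bound their total delay below by $n\int_0^{q/n}d(y)\,dy$. The symmetric auctions attain this bound for every $\beta$.
\end{remark}

\noindent\textbf{Example:} Take $n=4$, $\mu=5$ and $\lambda=10$, so that $\rho=1/2$. If $F$ is uniform on $[1,3]$, then $naf(a)=2$. In the only Nash equilibrium in standard rules, all four servers run HBF with minimum bid $8/15$. If $F$ is uniform on $[1,10]$, then $naf(a)=4/9$, and no profile of FIFO and HBF rules is a Nash equilibrium.

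\medskip
Theorem~\ref{thm:nash} concerns a market with spare capacity. When capacity is short and customers balk, we need neither equal rates nor a positive lowest type. A \emph{quota auction} is an HBF rule whose minimum bid adjusts so that the load equals a chosen quota. The minimum bid is allowed to be negative. With quota auctions the servers compete in quantities at each level of delay, much as in the multiproduct Cournot model of \cite{JM}.

\begin{theorem}
\label{thm:quota}
Consider preemptive M/M/1 servers with arbitrary rates. Let $V<\infty$ and $\lambda\geq\sum_i\mu_i$, and let $F/f$ be nondecreasing. Then some profile of quota auctions is a Nash equilibrium against all mechanisms. In it, every server with positive load has a positive minimum bid.
\end{theorem}
\begin{IEEEproof}
Stability forces some customers to balk, so $K=V$ in every Wardrop equilibrium. If the rivals of server $i$ use quota auctions, then $z=\sum_{j\neq i}N_j$ does not depend on what server $i$ does. By \eqref{eq:rev} with $T=0$,
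\begin{equation}
\label{eq:quota}
R_i=V\lambda_i-\int_0^\infty N_i\,Q(N_i+z)\,dt .
\end{equation}
The assumption on $F$ says that $qQ'(q)$ is nondecreasing. Apply Lemma~\ref{lem:major} with $w=Q$, $x=N_i$ and $x^*=\lambda_i-H_i(\cdot\,;\lambda_i)$. Here $B\geq0$ by \eqref{eq:feas}, and $\phi^*\geq0$. Letting $T\to\infty$ shows that the quota auction with load $\lambda_i$ earns at least as much as any mechanism with that load. It remains to find an equilibrium in quotas.

By Lemma~\ref{lem:curve}, any quotas $\lambda_i\in[0,\mu_i)$ give a Wardrop equilibrium. In it $N_i=(\lambda_i-h_i)^+$, where $h_i(t)=(\mu_i-\sqrt{\mu_i/t})^+$. The map $u\mapsto uQ(u+z)$ is convex and increasing. So \eqref{eq:quota} is concave in $\lambda_i$, and it is continuous in all the quotas. The integral in \eqref{eq:quota} is at least
\[
\kappa\int_0^{\lambda_i}(\lambda_i-y)^2\frac{2\mu_i}{(\mu_i-y)^3}\,dy,
\]
which tends to infinity as $\lambda_i\to\mu_i$. Quotas near $\mu_i$ are therefore worse than the quota $0$, and we may restrict each quota to a compact interval. A game with compact convex strategy sets and continuous payoffs that are concave in the player's own strategy has an equilibrium \cite{Rosen}.

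If $\lambda_i>0$, the first order condition for \eqref{eq:quota} shows that the minimum bid is
\[
p(T_i(\lambda_i))=\int_0^{T_i(\lambda_i)}N_i\,Q'(N)\,dt,
\]
which is positive.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

A market with priced FIFO and HBF servers is not stable once the servers can change their rules, because a FIFO server with positive revenue gains by auctioning its priorities. Under the assumptions of Theorems~\ref{thm:best} and \ref{thm:quota}, and under those of Theorem~\ref{thm:nash} when $naf(a)\geq1$, no more elaborate mechanism improves on the auction.

Our servers choose rules and prices at the same time, and the minimum bid in Theorem~\ref{thm:fifo} depends on the rivals' prices. We have not treated the game in which rules are fixed first and prices later, as in \cite{Sainathan}. The uniqueness in Theorem~\ref{thm:nash} is among FIFO and HBF profiles, and other mechanisms may support further equilibria.

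Two cases of the market with spare capacity remain open. When $naf(a)<1$, the symmetric auction is upset by deliberate delay, and we have not determined what replaces it. For unequal or non-preemptive servers, Theorem~\ref{thm:fifo} still applies but the equilibrium is unknown. The deviation in Lemma~\ref{lem:sym} suggests looking at auctions that contain small FIFO classes priced at the rivals' minimum bids.

\end{document}
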